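\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs,times,chngcntr}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\counterwithin{equation}{section}
\counterwithin{theorem}{subsection}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ess}{\mathrm{ess}}
\newenvironment{proof}{\par\noindent\emph{Proof.} }{\hfill$\square$\par\medskip}

\title{Perturbations of copulas by small discrete noise and $\rho$-mixing for typical marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Markov chains generated by the copula of $(X+aZ,Y)$, where the noise $Z$ is independent of $(X,Y)$ and takes finitely many values, at least two. For every sufficiently small $a>0$ and every copula of $(X,Y)$, we prove that these chains are exponential $\rho$-mixing for almost every marginal distribution of $X$. Here ``almost every'' refers to an explicit, arbitrarily small random modification of any smooth density comparable to a log-concave one. The exceptional set depends on $a$ and on the copula. The copula may describe an arbitrary measure preserving map, and $\beta$-mixing can fail. For a fixed positive density comparable to a log-concave one, we also show that a noise produces $\alpha$-mixing for all copulas if and only if it satisfies Cram\'er's condition.
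\end{abstract}

\section{Introduction}
Limit theorems for copula-based Markov chains are usually derived from mixing conditions. It is therefore useful to know which modifications of a copula create mixing. For $\sigma$-fields $\mathscr{A}$ and $\mathscr{B}$, the coefficients needed here are
$$\alpha(\mathscr{A},\mathscr{B})=\sup_{A\in\mathscr{A},\,B\in\mathscr{B}}|\PP(A\cap B)-\PP(A)\PP(B)|,$$
$$\beta(\mathscr{A},\mathscr{B})=\E\sup_{B\in\mathscr{B}}|\PP(B|\mathscr{A})-\PP(B)|,$$
$$\rho(\mathscr{A},\mathscr{B})=\sup_{g\in L^2(\mathscr{A}),\,h\in L^2(\mathscr{B})}\mathrm{corr}(g,h).$$

Longla et al. (2021a, 2021b) studied mixing for perturbations that are convex combinations of copulas. The first of these papers also considers the perturbation of Mesiar et al. (2019), which replaces the copula of $(X,Y)$ by that of $(X+Z,Y)$, and asks how it affects mixing. That question is the subject of this paper.

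The delicate case is that of a discrete noise. If $Y$ is a function of $X$, the perturbed chain can reach only finitely many states in a given number of steps. Criteria based on copula densities, such as those of Beare (2010) and Longla and Peligrad (2012), then give nothing. The standard example also points to a negative answer: Andrews (1984) exhibited linear autoregressions with Bernoulli innovations that are not $\alpha$-mixing. Our main result, Theorem \ref{main}, shows that for a small noise such a failure is an accident of the marginal distribution. Whatever the copula, a small coin flip produces exponential $\rho$-mixing for almost every marginal, in the sense of Subsection \ref{marginals}.

The closest results that we know are spectral gaps for random compositions of maps. Bourgain and Yehudayoff (2013) obtained one for special families of M\"obius maps of an interval. Boutonnet et al. (2017) treated dense subgroups of simple Lie groups with algebraic entries. DeWitt and Dolgopyat (2025) and DeWitt et al. (2026) treated volume preserving diffeomorphisms in dimension at least two, under conditions of expansion on average. All of these use the algebraic or smooth structure of the maps. A general copula has neither, and it can exchange small and large scales in an arbitrary way.

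Like DeWitt et al. (2026), we deduce ergodicity from a gap that holds modulo compact operators. To get that gap we use the symmetrization method of Rudelson (1999). We also use the principle, found in Bilu and Linial (2006) and in Lata\l a and \'Swi\k{a}tkowski (2021), that a randomly signed matrix is governed by its parts of logarithmic size. We need it in the following form.

\begin{proposition}\label{signs}
Let $R:\mathcal{X}\to\mathcal{X}_1\oplus\dots\oplus\mathcal{X}_n$ be a contraction between Hilbert spaces, with $\dim\mathcal{X}\le 2^k$. Let $\pi_i$ be the projection on $\mathcal{X}_i$ and $\pi_\Lambda=\sum_{i\in\Lambda}\pi_i$. Assume that $\|\pi_\Lambda R\|\le\kappa$ whenever $|\Lambda|\le k$. Then, for independent symmetric signs $\varepsilon_i$,
$$\PP\Big(\Big\|\sum_i\varepsilon_iR^*\pi_iR\Big\|>4\kappa\Big)\le 2^{-k}.$$
\end{proposition}

Subsections 1.1 and 1.2 describe the perturbed chains and the marginal distributions. Subsection 1.3 states the dependence estimate on which the paper rests. Section 2 contains the results on mixing and Section 3 comments on their scope. All proofs are in Section 4.

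\subsection{Perturbed copulas and Markov chains}
A copula $C$ is the distribution function of a pair of uniform variables on $[0,1]$. It generates the stationary Markov chain $(U_n)$ whose consecutive pairs have distribution $C$ (Darsow et al. (1992)). The coefficients $\alpha_n,\beta_n,\rho_n$ of this chain are those of $\sigma(U_0)$ and $\sigma(U_n)$, and each mixing condition means that the corresponding sequence tends to $0$. We have $4\alpha_n\le\rho_n$ and $\rho_{n+m}\le\rho_n\rho_m$ (see Bradley (2005)).

Let $(X,Y)$ have copula $C$ and continuous marginals, and let $Z$ be independent of $(X,Y)$. Denote by $F$ and $G$ the distribution functions of $X$ and $X+Z$. The copula of $(X+Z,Y)$ is
$$C_{F,Z}(u,v)=\E\,C\big(F(G^{-1}(u)-Z),v\big).$$
This is the copula $C_5$ of Longla et al. (2021a). Since $X+Z$ and $Y$ are independent given $X$, the chain that it generates can be written as $U_n=G(S_n)$, where
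\begin{equation}\label{chain}
S_0,\ X_0,\ S_1,\ X_1,\ S_2,\ \dots
\end{equation}
is a Markov sequence, $(S_n,X_n)$ is distributed as $(X+Z,X)$, and $(F(X_n),G(S_{n+1}))$ has distribution $C$.

\subsection{Typical marginal distributions}\label{marginals}
We call a density \emph{regular} if it lies between two positive multiples of a log-concave density. Normal, logistic, exponential and uniform densities are regular.

Fix an integer $r\ge1$ and a regular density $f_0$ that is $r$ times continuously differentiable in the interior of its support. Let $F_0$ be its distribution function. Fix a smooth function $\Psi:\mathbb{R}\to[0,1]$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. For independent variables $\xi_{n,m}$, uniform on $[-1,1]$, put
\begin{equation}\label{random}
F(x)=F_0(x)+\tau\sum_{n\ge0}\sum_{m\in\mathbb{Z}}2^{-(r+2)n}\Big(\inf_{|2^nt-m|\le3}f_0(t)\Big)\,\xi_{n,m}\,\Psi(2^nx-m).
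\end{equation}
We always take $0<\tau\le\tau_0:=(28\|\Psi'\|_\infty)^{-1}$. Then $f_0/2\le F'\le2f_0$ for all values of $\xi=(\xi_{n,m})$, so $F$ is a distribution function with a regular density. The first $r+1$ derivatives of $F-F_0$ are uniformly $O(\tau)$, and $\tau$ may be as small as we wish. The words \emph{almost every $F$} refer to the law of \eqref{random}. This notion is modelled on the prevalence of Hunt et al. (1992).

\subsection{Perturbations and dependence of fractional parts}
Let $Z$ take finitely many values, at least two. We use the noise $aZ$ with $a>0$. Shifting the noise does not change the perturbed copula, and a scale factor can be absorbed in $a$. So we normalize the values as
\begin{equation}\label{noise}
0=z_1<\dots<z_q=1,\qquad p_i=\PP(Z=z_i)>0.
\end{equation}
Then $G(x)=\sum_ip_iF(x-az_i)$. A function of $X$ that can be recovered from $X+aZ$ has period $a$. The next theorem says that such information cannot be passed on intact, however the copula is designed.

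\begin{theorem}\label{phases}
Let $r,f_0$ be as in Subsection \ref{marginals} and $Z$ as in \eqref{noise}. There is $a_0>0$, depending only on $r$, $f_0$, $\Psi$ and the law of $Z$, with the following property. Let $0<a<a_0$ and let $(U,V)$ have distribution $C$, where $C$ is any copula. Then, for almost every $F$,
$$\rho\big(\sigma(F^{-1}(U)\bmod a),\ \sigma(G^{-1}(V)\bmod a)\big)<1.$$
\end{theorem}

\section{Perturbations by noise and mixing}
\subsection{On $\rho$-mixing}

\begin{theorem}[Discrete noise and $\rho$-mixing]\label{main}
Let $r,f_0$ be as in Subsection \ref{marginals} and let $Z$ take finitely many values, at least two. There is $a_0>0$, independent of $\tau$, such that the following holds for every $0<a<a_0$ and every copula $C$. For almost every $F$, the chain generated by $C_{F,aZ}$ satisfies $\rho_2<1$. It is therefore exponential $\rho$-mixing, with $\rho_n\le\rho_2^{\lfloor n/2\rfloor}$.
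\end{theorem}

The original copula need not generate an ergodic chain. For example, the theorem applies to $M(u,v)=\min(u,v)$, whose chain never moves.

\begin{corollary}\label{consequences}
Let $a$ and $C$ be as in Theorem \ref{main}.
\begin{enumerate}
\item For almost every $F$, the chain $(U_n)$ generated by $C_{F,aZ}$ has the following property. For every centered $g\in L^2[0,1]$, the sums $n^{-1/2}\sum_{i=1}^ng(U_i)$ converge in law to a centered normal variable, possibly degenerate.
\item Fix a continuous marginal for $Y$ and any noise $Z'$ independent of $(X,Y,Z)$. For almost every $F$, the copula of $(X+aZ,Y+Z')$ generates exponential $\rho$-mixing Markov chains.
\end{enumerate}
\end{corollary}

\subsection{On $\alpha$-mixing}
In Theorem \ref{main} the copula is chosen before the marginal. In the opposite order the answer is different.

\begin{theorem}\label{cramer}
Let $F$ have a density and let $Z$ be any random variable. Consider Cram\'er's condition $\limsup_{|t|\to\infty}|\E e^{itZ}|<1$.
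\begin{enumerate}
\item If it holds and the density is regular and positive on $\mathbb{R}$, then the chain generated by $C_{F,Z}$ satisfies $\rho_1<1$ for every copula $C$.
\item If it fails, there is a copula $C$ for which the chain generated by $C_{F,Z}$ satisfies $\alpha_n=1/4$ for all $n$.
\end{enumerate}
\end{theorem}

A noise with finitely many values never satisfies Cram\'er's condition, because its characteristic function is almost periodic. Thus every marginal is exceptional for some copula. The null set in Theorem \ref{main} can be neither removed nor chosen independently of $C$.

\subsection{On $\beta$-mixing}
Theorem \ref{main} can also be read as a statement on autoregressions with discrete innovations.

\begin{corollary}\label{auto}
Let $a$ be as in Theorem \ref{main} and let $\vartheta:[0,1]\to[0,1]$ be any Borel map preserving Lebesgue measure. Let $Z_n$ be independent copies of $Z$, independent of a variable $X_0$ with distribution $F$. For almost every $F$, the stationary chain
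$$X_{n+1}=F^{-1}\circ\vartheta\circ G\,(X_n+aZ_n)$$
is exponential $\rho$-mixing, while $\beta_n=1$ for all $n$.
\end{corollary}

The corresponding perturbed copula also has $\beta_n=1$. So $\rho$-mixing cannot be replaced in Theorem \ref{main} by $\beta$-mixing, nor by the stronger $\phi$-mixing or $\psi$-mixing.

\section{Final comments}
For a given copula and a given small $a$, Theorem \ref{main} provides marginals arbitrarily close to $F_0$ that give $\rho$-mixing. It does not decide whether a named marginal, such as the normal one, is among them. It also gives no numerical bound on $1-\rho_2$.

Three cases are not covered: large noises with finitely many values, noises with infinitely many values that fail Cram\'er's condition, and the common perturbation $(X+Z,Y+Z)$. In our proof, a small $a$ ensures that each residue class modulo $a$ has many points, all of small weight. The finite range of $Z$ ensures that a local change of $F$ changes $G$ in only a bounded number of places.

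\section{Proofs}
\subsection{Proof of Proposition \ref{signs}}
Expand vector valued functions of the signs in the Walsh basis $\varepsilon_\Lambda=\prod_{i\in\Lambda}\varepsilon_i$. On functions with values in $\bigoplus\mathcal{X}_i$, consider the orthogonal projection
$$\mathcal{N}\Big(\sum_\Lambda\varepsilon_\Lambda v_\Lambda\Big)=\sum_\Lambda\varepsilon_\Lambda\pi_\Lambda v_\Lambda$$
and the unitary operator $\mathcal{U}=\sum_i\varepsilon_i\pi_i$. For $v\in\mathcal{X}_i$ we have $\mathcal{U}(\varepsilon_\Lambda v)=\varepsilon_{\Lambda\triangle\{i\}}v$. Exactly one of $\Lambda$ and $\Lambda\triangle\{i\}$ contains $i$, so $\mathcal{U}=\mathcal{U}\mathcal{N}+\mathcal{N}\mathcal{U}$.

The sum to be estimated is $\Sigma=R^*\mathcal{U}R$. For $\mathcal{X}$-valued functions $g,h$ of Walsh degree at most $k$, the hypothesis gives, in $L^2$ of the signs,
$$|\langle\Sigma g,h\rangle|\le\|\mathcal{N}Rg\|\,\|h\|+\|g\|\,\|\mathcal{N}Rh\|\le2\kappa\|g\|\,\|h\|.$$
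Since $\Sigma$ raises the degree by at most one, $\E\|\Sigma^kv\|^2\le(2\kappa)^{2k}$ for every constant unit vector $v$. Summing over an orthonormal basis gives $\E\|\Sigma\|^{2k}\le\E\,\mathrm{tr}\,\Sigma^{2k}\le2^k(2\kappa)^{2k}$. Markov's inequality ends the proof.

\subsection{The setting for Theorem \ref{phases}}\label{setting}
\paragraph{Operators.}
Put $H_1(y)=F(ay)$ and $H_2(y)=G(ay)=\sum_ip_iH_1(y-z_i)$. Let $\Omega=[0,1)\times\{1,2\}$, with Lebesgue measure on each of its two \emph{sheets}. Unmarked norms are $L^2(\Omega)$ norms or operator norms. We write $1_D$ for the indicator of a set $D$ and $[D]$ for the operator of multiplication by it. Define
$$Ag(u,e)=g\big(H_e^{-1}(u)\bmod1,\ e\big).$$
Then $A=\sum_{j\in\mathbb{Z}}A_j$, where $A_jg$ equals $Ag$ on $\{\lfloor H_e^{-1}(u)\rfloor=j\}$ and vanishes elsewhere. The $A_j$ have orthogonal ranges. For $x=(y,e)$ put
$$u_j(x)=(H_e(y+j),e),\qquad w_j(x)=H_e'(y+j).$$
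A change of variables gives $A_j^*g=w_j\cdot g\circ u_j$. Hence $A_j^*A_j$ is multiplication by $w_j$, and $w_j\le c_0a$ with $c_0=2\sup f_0$.

Let $\bar P$ be the Markov kernel that moves $(u,1)$ to $(V,2)$ according to the law of $V$ given $U=u$, and $(v,2)$ to $(U,1)$ according to the law of $U$ given $V=v$. It is self-adjoint and does not depend on $\xi$. For a power of two $\eta\le1/16$, put
$$W=[\eta,1-\eta)\times\{1,2\},\quad P=[W]\bar P[W],\quad \bar T=A^*\bar PA,\quad T=A^*PA.$$
Let $J$ be the finite set of $j$ such that $u_j(x)\in W$ for some $x$ and some $\xi$. For small $a$, all the intervals $a[j-10,j+10]$ with $j\in J$ lie in a compact interval $\mathcal{K}$ of the interior of the support of $f_0$. This interval depends only on $f_0$ and $\eta$.

The densities $F'$ are uniformly Lipschitz on compact subsets of that interior, and are dominated by one bounded unimodal integrable function. Therefore the Riemann sums $A^*1$ and $A^*1_W$ tend to $1$ and $1-2\eta$ as $a\to0$, uniformly in $x$, $\xi$ and $\tau$. We take $a$ so small that $c_0a\le1$ and
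\begin{equation}\label{riemann}
\tfrac12\le A^*1\le2,\qquad \tfrac12\le A^*1_W\le1,\qquad A^*1_{W^c}\le3\eta.
\end{equation}
Then $[W]A$, its adjoint and $T$ are nonnegative kernels that contract $L^1$, $L^2$ and $L^\infty$.

Let $\|\cdot\|_{\ess}$ denote the distance to the compact operators. Most of the work goes into the following statement.

\begin{proposition}\label{essential}
Let $\gamma>0$. If $a$ is below a threshold independent of $C$ and $\tau$, then $\|\bar T\|_{\ess}\le\gamma$ for almost every $F$.
\end{proposition}

\paragraph{Cells and their variables.}
Put
$$\nu=2r+10,\qquad\delta_s=2^{-\nu^s},\qquad k_s=\nu^{s+7}+1.$$
A \emph{cell of level $s$} is a dyadic interval $I\subset[0,1)$ of length $\delta_s$, identified with $I\times\{1,2\}$. Let $E_s$ average over the cells of level $s$ on each sheet, and let $\Theta_s=E_{s+7}-E_{s+1}$. This projection has rank at most $2^{k_s}$ and commutes with $[I]$ for cells of level $s$. If $\mathrm{var}(g)$ is the total variation of $g$, summed over the sheets, then
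\begin{equation}\label{variation}
\|g-E_sg\|\le\delta_s^{1/2}\,\mathrm{var}(g).
\end{equation}
Until the end of Subsection \ref{proofess}, $s$ is taken large after all the other parameters have been fixed. The symbols $O$ and $o$ refer to $s\to\infty$ and are uniform in $\xi$, points and cells.

Let $I$ be a cell of level $s$ with left endpoint $y_I$, and let $j\in\mathbb{Z}$. Put $\xi_{I,j}=\xi_{n,m}$, where $a\delta_s\le2^{-n}<2a\delta_s$ and $m=\lfloor2^na(y_I+j)\rfloor$. The bump $\Psi(2^nay-m)$ equals $1$ on $I+j$ and vanishes outside the $8\delta_s$-neighborhood of $I+j$. This gives two facts.
\begin{itemize}
\item[(V1)] The variable $\xi_{I,j}$ affects $H_1$ only within $8\delta_s$ of $I+j$. It affects $H_2$ only within $8\delta_s$ of the intervals $I+j+z_i$.
\item[(V2)] Let $j$ be within distance $3$ of $J$. A change of $\xi_{I,j}$ adds a constant to $H_1$ on $I+j$, to $H_2$ on $I+j$, and to $H_2$ on $I+j+1$. Each constant is proportional to the change, with a rate at least $\delta_s^{r+3}$.
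\end{itemize}
Two cells $I,I'$ of level $s$ are \emph{neighbors} if $I'$ is within $8\delta_s$, modulo $1$, of some $I\pm z_i$. This relation is reflexive and symmetric, and a cell has at most $q_0=40q$ neighbors. Let $I^\sharp$ be their union. By (V1), the operator $A[D]$ does not depend on the variables $\xi_{I,j}$, $j\in\mathbb{Z}$, when $D\cap I^\sharp=\emptyset$.

\subsection{Two lemmas on small sets}
Let $I_0,I_1$ be cells of level $s$, let $x=(y,e)\in I_0$, and let $I\subset I_1$ be a cell of level $s+1$. The function $A1_I$ is the sum of the indicators of the \emph{branches} $H_{e'}(I+j')\times\{e'\}$, which are intervals of length at most $\delta_{s+1}$. For each $j$, at most one branch has $e'=e$ and $|y_I+j'-y-j|<1/2$. Let $\chi_j$ be $A1_I$ with that branch removed. We call the variables $\xi_{I_0,j}$ and $\xi_{I_1,j}$, $j\in\mathbb{Z}$, \emph{free}, and we call $j$ their index.

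\begin{lemma}\label{few}
Fix $n\ge1$ and the values of all variables that are not free. Let $D\subset\Omega$ have measure at most $\delta_s^{\nu-3}$. Let $L=[W]L[W]$ be a self-adjoint nonnegative kernel with $L1\le\delta_s^{-1}$. Assume that $D$ and $L$ do not depend on the free variables. For large $s$, the probability that at least $100n$ indices $j\in J$ satisfy
$$u_j(x)\in D\qquad\text{or}\qquad L\chi_j(u_j(x))>2|J|\delta_s$$
is at most $\delta_s^n$.
\end{lemma}

\begin{proof}
The second condition implies that, for some branch $(j',e')$ of $\chi_j$ with $j'\in J$, the pair $\big(u_j(x),H_{e'}(y_I+j')\big)$ belongs to the fixed set
$$\{(u,v):\ L1_{[v,v+\delta_{s+1}]\times\{e'\}}(u)>\delta_s\}.$$
By self-adjointness, Fubini's theorem and Markov's inequality, all sections of this set, in both directions, have measure at most $\delta_s^{\nu-2}$.

To each such event we assign a \emph{pivot}. This is a free variable that moves one coordinate of the pair at a rate at least $\delta_s^{r+3}$ and does not affect the other. It exists by (V1) and (V2):
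\begin{itemize}
\item If $|j-j'|\ge3$, take $\xi_{I_0,j}$.
\item If $|j-j'|\le2$ and $e=e'$, the points $y+j$ and $y_I+j'$ are at least $1/2$ apart. Take $\xi_{I_0,j}$ if the first is the larger, and $\xi_{I_1,j'}$ otherwise. This works because all $z_i$ are nonnegative.
\item If $|j-j'|\le2$ and $e\ne e'$, let the point on sheet $2$ lie in $I_\iota+k$, where $(\iota,k)$ is $(0,j)$ or $(1,j')$. Both $\xi_{I_\iota,k}$ and $\xi_{I_\iota,k-1}$ move $H_2$ at that point. Their bumps are disjoint, so one of them does not affect $H_1$ at the other point.
\end{itemize}
For the event $u_j(x)\in D$, take the pivot $\xi_{I_0,j}$ and set $j'=j$. Given all variables but its pivot, each event has probability at most $\delta_s^{\nu-r-6}\le\delta_s$.

Specify $100n$ distinct indices and one event for each. The number of choices does not depend on $s$. The pivot for $j$ has index within $3$ of $j$, and only free variables with index within $2$ of $j$ or $j'$ affect the coordinates in its event. Join $j$ to the other specified indices that lie within $5$ of $j$ or $j'$. The resulting graph has at most $22$ times as many edges as vertices. By Tur\'an's theorem it has an independent set of size $2n$. The corresponding events have distinct pivots, and none involves the pivot of another. Conditioning on all other variables, they occur together with probability at most $\delta_s^{2n}$. A union bound ends the proof.
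\end{proof}

\begin{lemma}\label{small}
Let $0<\kappa<1$. If $a$ is below a threshold independent of $C$ and $\tau$, there are events $\mathcal{G}_s$ with $\sum_s\PP(\mathcal{G}_s^c)<\infty$ on which
$$\|[\Lambda]\Theta_sT\|\le\kappa$$
for every union $\Lambda$ of at most $k_s$ cells of level $s$.
\end{lemma}

\begin{proof}
We show that the walk with kernel $T$ is unlikely to be in a given cell, gaining one step of the walk at each level. Put
$$\ell=(2\nu/\kappa)^2,\qquad K=\nu^7+1,\qquad n_0=\nu^2(K+4).$$
Choose $\lambda>0$ and then $a$ so small that, with $\bar\lambda=4\ell q_0\lambda$,
\begin{equation}\label{constants}
\bar\lambda\le1,\qquad2q_0\bar\lambda^2\le\frac{\lambda}{24\ell},\qquad400\ell n_0c_0a\le\frac{\lambda}{24\ell}.
\end{equation}
Define $\Gamma_0=0$ and
$$\Gamma_n=\sum_{t=1}^n\ell^tA^*P(AA^*P)^{t-1},\qquad\text{so that}\qquad\Gamma_nA=\sum_{t=1}^n(\ell T)^t.$$
Let $\mathcal{H}(s,m)$ be the event that $\|(\Gamma_mA1_I-\lambda)_+\|_1\le\delta_s^K$ for all cells $I$ of level $s$. We shall prove that, for large $s$ and $0\le m<s$,
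\begin{equation}\label{step}
\PP\big(\mathcal{H}(s,m)\setminus\mathcal{H}(s+1,m+1)\big)\le\delta_{s+1}.
\end{equation}

\emph{Step 1: \eqref{step} implies the lemma.}
Let $m=\lceil s/2\rceil$ and $\mathcal{G}_s=\mathcal{H}(s,m)$. The event $\mathcal{H}(\lfloor s/2\rfloor,0)$ is certain, so $\PP(\mathcal{G}_s^c)\le\delta_{\lfloor s/2\rfloor}$ for large $s$. On $\mathcal{G}_s$ we have $\|(T^m1_I-\ell^{-m})_+\|_1\le\delta_s^K$. A unit vector $g=[\Lambda]\Theta_sg$ satisfies $g^2\le\delta_{s+7}^{-1}=\delta_s^{1-K}$. Jensen's inequality for the spectral measure of $T$, followed by the Cauchy--Schwarz inequality, gives
$$\|Tg\|^{2m}\le\|T^mg\|^2\le\int T^m1_\Lambda\cdot T^m(g^2)\le k_s(\ell^{-m}+\delta_s)\le2k_s\ell^{-m}.$$
Since $(2k_s)^{1/s}\to\nu$, we get $\|Tg\|\le\kappa$. Now take adjoints.

\emph{Step 2: separating the returns.}
We consider three kinds of \emph{targets} $\chi$, each with a threshold $\lambda_\chi\le\bar\lambda$:
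\begin{itemize}
\item[(a)] $\chi=A1_I$ with $I$ of level $s$, and $\lambda_\chi=\bar\lambda$;
\item[(b)] $\chi=1_I$ with $I$ of level $s+1$, and $\lambda_\chi=\lambda/(4\ell)$;
\item[(c)] $\chi=A1_I$ with $I$ of level $s+1$, and $\lambda_\chi=\lambda$.
\end{itemize}
For $n\le m+1$ put $b_n=\max_\chi(\Gamma_n\chi-\lambda_\chi)_+$. Then $b_0=0$, and $\mathcal{H}(s+1,m+1)$ holds if $\|b_{m+1}\|_1\le\delta_{s+1}^K$.

Fix a point $x$ and a target. Let $I_0\ni x$ and $I_1\supset I$ be of level $s$. Let $N=I_0^\sharp\cup I_1^\sharp$, a union of at most $2q_0$ cells. For $1\le n\le m+1$ put
$$L_n=\sum_{t=1}^n\ell^tP\big(A[N^c]A^*P\big)^{t-1},\qquad L_n'=L_n-\ell P.$$
These kernels are self-adjoint, increase with $n$, and satisfy $L_n1\le s\ell^s$. They do not depend on the free variables. Neither does the function $A1_N=1-A1_{N^c}$. Inserting $[N]+[N^c]$ between each $A$ and $A^*$ in $\Gamma_n$, we get the inequalities of kernels
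\begin{equation}\label{returns}
\Gamma_n\le A^*L_n+\Gamma_{n-1}A[N]\Gamma_{n-1},\qquad L_n'\le\ell PA\Gamma_{n-1}.
\end{equation}

\emph{Step 3: exceptional indices.}
Call $j\in J$ \emph{exceptional} for $(x,\chi)$ if the condition below that matches the kind of $\chi$ fails at $u_j(x)$:
\begin{itemize}
\item[(a)] $P\chi\le2|J|\delta_{s-1}$ and $L'_{m+1}A1_N\le\bar\lambda/2+\delta_s$;
\item[(b)] $L_{m+1}\chi\le\delta_s$;
\item[(c)] $L_{m+1}\chi_j\le2|J|\delta_s$.
\end{itemize}
Lemma \ref{few} applies to each inequality. For the first one in (a), use it at level $s-1$ with $L=P$. Since $P$ changes the sheet, the removed branch contributes nothing. The second one in (a) fails on a set that does not depend on the free variables. By \eqref{returns}, this set has measure at most $2\ell q_0\delta_s^{K-1}\le\delta_s^{\nu-3}$ on $\mathcal{H}(s,m)$. The inequality in (b) fails on a set of measure at most $2s\ell^s\delta_s^{\nu-1}\le\delta_s^{\nu-3}$, again independent of the free variables. For (c) take $L=L_{m+1}$.

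Thus $\mathcal{H}(s,m)$ occurs together with at least $200n_0$ exceptional indices with probability at most $2\delta_{s-1}^{n_0}=2\delta_{s+1}^{K+4}$. Let $B$ be the set of $x$ that have at least $200n_0$ exceptional indices for some target. There are at most $3/\delta_{s+1}$ targets. By Fubini's theorem and Markov's inequality,
\begin{equation}\label{bad}
\PP\big(\mathcal{H}(s,m)\text{ and }|B|>\delta_{s+1}^{K+1}\big)\le\delta_{s+1}.
\end{equation}

\emph{Step 4: the recursion.}
Let $x\notin B$ and write $b=b_{n-1}$. Using the targets of kind (a) to cover $N$, we have
$$\Gamma_{n-1}A[N]\Gamma_{n-1}\chi\le2q_0\bar\lambda(\bar\lambda+b)+\Gamma_{n-1}Ab.$$
By \eqref{returns}, $L_n\chi\le2\ell+\ell PAb$ everywhere. If $j$ is not exceptional, then at $u_j(x)$ we have the better bound
$$L_n\chi\le\lambda_\chi/2+o(1)+2\ell PAb.$$
This is immediate for kind (b), and follows from $\chi\le A1_N$ for kind (a). For kind (c), the removed branch $\chi-\chi_j$ lies on the sheet of $x$, so only $L_n'$ can reach it. It is covered by two targets of kind (b). By \eqref{returns} it contributes at most $\lambda/2+2\ell PAb$.

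We sum these bounds with the weights $w_j(x)\le c_0a$ over the indices with $u_j(x)\in W$. The total weight is at most $1$. At the point $x$ we obtain
\begin{align*}
\Gamma_n\chi\le{}&\lambda_\chi/2+\big(2q_0\bar\lambda^2+400\ell n_0c_0a+o(1)\big)\\
&+2q_0b+2\ell Tb+\Gamma_{n-1}Ab.
\end{align*}
By \eqref{constants}, the bracket is at most $\lambda/(8\ell)\le\lambda_\chi/2$. So the second line bounds $b_n$ outside $B$. On $B$ we have $b_n\le s\ell^s$. Hence, for large $s$,
$$\|b_n\|_1\le2s\ell^s\|b_{n-1}\|_1+s\ell^s|B|,\qquad\|b_{m+1}\|_1\le(3s\ell^s)^s|B|.$$
Since $(3s\ell^s)^s\le\delta_{s+1}^{-1}$ for large $s$, \eqref{bad} gives \eqref{step}.
\end{proof}

\subsection{Proof of Proposition \ref{essential}}\label{proofess}
Fix $\kappa$, and take $a$ as in Lemma \ref{small} with $c_0a\le\kappa$. Call a family of cells of level $s$ \emph{separated} if no two of its members have a common neighbor. Greedy coloring splits all cells into $q_0^2$ separated families. We identify a family with its union.

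\begin{lemma}\label{rows}
Let $\mathcal{S}$ be a separated family. Let $D$ be a contraction from a Hilbert space of dimension at most $2^{k_s}$ into $L^2(W)$. It may be random, but must not depend on the variables $\xi_{I,j}$ with $I\in\mathcal{S}$. Put $R=[\mathcal{S}]\Theta_sA^*D$. For large $s$,
$$\E(\|R\|-4\sqrt\kappa)_+\le\kappa^{-1/2}\Big(\PP\big(\max_\Lambda\|[\Lambda]R\|>\kappa\big)+2^{-k_s}\Big),$$
where $\Lambda$ runs over the unions of at most $k_s$ cells of level $s$.
\end{lemma}

\begin{proof}
Condition on all variables other than the $\xi_{I,j}$ with $I\in\mathcal{S}$. Then $R^*R$ is the sum over $I\in\mathcal{S}$ of the independent operators
$$Y_I=R^*[I]R=\sum_{j,j'\in J}D^*A_{j'}[I]\Theta_sA_j^*D.$$
The $A_j$ have orthogonal ranges, so the terms with $j=j'$, summed over $I$ and $j$, have norm at most $c_0a$.

Let $j>j'$. By (V1), $A_{j'}[I]$ does not depend on $\xi_{I,j}$. By (V2), averaging $[I]A_j^*g$ over this variable replaces $g$, on each sheet, by a moving average over a length at least $\delta_s^{r+3}$. Since $w_j$ is Lipschitz and $u_j$ is monotone, the result has variation $O(\delta_s^{-r-3})\|g\|$. By \eqref{variation}, its image under $\Theta_s$ has norm
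$$O(\delta_s^{\nu/2-r-3})\|g\|=O(\delta_s^2)\|g\|.$$
The terms with $j<j'$ are adjoints of these, and there are $O(\delta_s^{-1})$ terms in all. Therefore $\|\sum\E Y_I\|\le2\kappa$.

The usual symmetrization inequality, applied to the convex function $(t-8\kappa)_+$, now gives
$$\E(\|R\|^2-10\kappa)_+\le\E\Big(2\Big\|\sum_I\varepsilon_IY_I\Big\|-8\kappa\Big)_+.$$
The signed sum has norm at most $1$. By Proposition \ref{signs}, applied for fixed $\xi$, the right side is at most $2\PP(\max_\Lambda\|[\Lambda]R\|>\kappa)+2^{1-k_s}$. Finally, use $(t-4\sqrt\kappa)_+\le(t^2-10\kappa)_+/(4\sqrt\kappa)$ and remove the conditioning.
\end{proof}

\paragraph{Step 1: comparable levels.}
Write $\Theta_sT\Theta_s=T_{\rm near}+T_{\rm far}$, where $T_{\rm near}$ is the sum of the blocks $[I]\Theta_sT\Theta_s[I']$ over pairs of neighbors. On $\mathcal{G}_s$ each block has norm at most $\kappa$, so $\|T_{\rm near}\|\le q_0\kappa$.

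Let $\mathcal{C}$ be one of the separated families. For $\mathcal{S}\subset\mathcal{C}$, let $\mathcal{S}'$ consist of the cells with no neighbor in $\mathcal{S}$, and put
$$R_{\mathcal{S}}=[\mathcal{S}]\Theta_sT\Theta_s[\mathcal{S}'].$$
Choose $\mathcal{S}$ uniformly at random and let $I\in\mathcal{C}$. The probability that $I\in\mathcal{S}$ and $I'\in\mathcal{S}'$ is $0$ if $I$ and $I'$ are neighbors. Otherwise it is $1/4$ or $1/2$, according to whether $I'$ has a neighbor in $\mathcal{C}$ or not. This factor depends only on $I'$. Hence $\|[\mathcal{C}]T_{\rm far}\|$ is at most four times the average of $\|R_{\mathcal{S}}\|$.

Lemma \ref{rows} applies to $R_{\mathcal{S}}$, with $D$ the restriction of $PA[\mathcal{S}']$ to the range of $\Theta_s$. Its right side is at most $\kappa^{-1/2}(\PP(\mathcal{G}_s^c)+2^{-k_s})$, which is summable in $s$. So, almost surely,
\begin{equation}\label{blocks}
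\limsup_s\|\Theta_sT\Theta_s\|\le q_0\kappa+16q_0^2\sqrt\kappa\le17q_0^2\sqrt\kappa.
\end{equation}

\paragraph{Step 2: distant levels.}
The copula may send coarse functions to arbitrarily fine ones. We isolate the fine functions that arise in this way. Put $\Delta_0=E_0$ and $\Delta_t=E_t-E_{t-1}$. For large $t$, let $Q_t$ be the projection on the span of the left singular vectors of $\Delta_tPE_{t-4}$ with singular values at least $\delta_{t-4}$. Put $Q_t=0$ for the other $t$. For large $t$, the range of $Q_t$ lies in $L^2(W)$ and
\begin{equation}\label{far}
\|(1-Q_t)\Delta_tPE_{t-4}\|\le\delta_{t-4}.
\end{equation}
A unit vector in that range has the form $\Delta_tPg$, with $g=E_{t-4}g$ and $\|g\|\le\delta_{t-4}^{-1}$. It is therefore bounded by $2\delta_{t-4}^{-3/2}$. With $s=t-3$ and $\Lambda$ as in Lemma \ref{rows}, this gives
$$\|[\Lambda]\Theta_sA^*Q_t\|\le2(2k_s\delta_s)^{1/2}\delta_{s-1}^{-3/2}=o(1).$$
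Apply Lemma \ref{rows} to each separated family, with $D$ the inclusion of the range of $Q_t$. Almost surely,
\begin{equation}\label{thin}
\limsup_t\|\Theta_{t-3}A^*Q_t\|\le4q_0^2\sqrt\kappa.
\end{equation}

\paragraph{Step 3: all levels together.}
Say that an operator $B$ has \emph{width} $h$ if, after subtracting a compact operator, its blocks $\Delta_sB\Delta_t$ vanish for $|s-t|>h$. This is the case if the norms of those blocks are summable. Widths add under products. Splitting $B$ into its $2h+1$ diagonals shows that
\begin{equation}\label{width}
\|B\|_{\ess}\le(2h+1)\limsup_s\max_{|t-s|\le h}\|\Delta_sB\Delta_t\|.
\end{equation}
For any bounded operator, this upper limit is at most its essential norm.

A unit vector in the range of $E_s$ is sent by $[W]A$, and by its adjoint, to a function of variation $O(\delta_s^{-1})$. By \eqref{variation}, the blocks of $[W]A$ between levels $s$ and $t\ge s+2$ have norm $O(\delta_{t-1}^{1/4})$. So $[W]A$ has width $1$.

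The projection $Q=\sum_tQ_t$ commutes with every $\Delta_t$ and satisfies $Q=[W]Q$. By \eqref{thin} and \eqref{width}, $\|A^*Q\|_{\ess}\le12q_0^2\sqrt\kappa$. By \eqref{far} and self-adjointness, $(1-Q)P(1-Q)$ has width $3$. Hence
$$T'=A^*(1-Q)P(1-Q)A$$
has width $5$. Moreover $T-T'=A^*QPA+A^*(1-Q)PQA$ has essential norm at most $24q_0^2\sqrt\kappa$. Any six consecutive large levels are contained in one $\Theta_s$. So \eqref{blocks} and \eqref{width} give $\|T'\|_{\ess}\le11(17+24)q_0^2\sqrt\kappa$.

Finally, \eqref{riemann} gives $\|\bar T-T\|\le5\sqrt\eta$. Thus $\|\bar T\|_{\ess}\le475q_0^2\sqrt\kappa+5\sqrt\eta$ almost surely. Choosing $\kappa$ and $\eta$ small, and then $a$, proves Proposition \ref{essential}.

\subsection{Proof of Theorem \ref{phases}}
Here $c\ge1$ denotes constants that depend only on the law of $Z$ and may change from line to line. We choose $\gamma\le1/10$ and $\eta$ small, in a way fixed at the end. Then we take $a$ so small that \eqref{riemann} and Proposition \ref{essential} hold. We also require that $f_0$ varies by a factor at most $2$ on each interval $[x-10a,x+10a]$ with $x\in\mathcal{K}$.

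\paragraph{Step 1: invariant indicators.}
The operator $\mathcal{L}=A^*(1-\bar P)A=A^*A-\bar T$ satisfies
$$\langle\mathcal{L}h,h\rangle=\int|Ah(u,1)-Ah(v,2)|^2\,dC(u,v).$$
Assume $\|\bar T\|_{\ess}\le\gamma$. Since $A^*A\ge1/2$, the essential spectrum of $\mathcal{L}$ lies in $[2/5,\infty)$.

If the maximal correlation in the theorem equals $1$, there are $h_k$ such that $Ah_k$ is standardized on each sheet and $\mathcal{L}h_k\to0$. A subsequence converges in norm to some $h\in\ker\mathcal{L}$. By the displayed formula, the indicators of the level sets of $h$ also belong to $\ker\mathcal{L}$. So there is an indicator $h$, nonconstant on the first sheet, with $\bar PAh=Ah$. We call it an \emph{invariant indicator}. Also, unit vectors whose supports have measure tending to $0$ are weakly null. Thus there is $\epsilon_0>0$ such that
\begin{equation}\label{coercive}
\langle\mathcal{L}g,g\rangle\ge\|g\|^2/4\quad\text{whenever}\quad|\{g\ne0\}|\le\epsilon_0.
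\end{equation}

Suppose that an invariant indicator exists with positive probability. We shall move $F$ slightly and show that the boundary of the corresponding set contradicts the bound on $\|\bar T\|_{\ess}$.

Fix $n$ with $2^{-n}\le a\min_i(z_{i+1}-z_i)/10$. Let $\theta$ be the finite vector of the variables $\xi_{n,m}$ with $m2^{-n}\in\mathcal{K}$, and write $A_\theta$ for $A$. By Fubini's theorem, measurable selection and the separability of $L^2$, we can fix all other variables and find a set $\mathcal{E}$ of values of $\theta$, of positive measure, such that:
\begin{itemize}
\item $\|\bar T\|_{\ess}\le\gamma$ and \eqref{coercive} hold on $\mathcal{E}$, with a common $\epsilon_0$;
\item there are invariant indicators $h_\theta$, measurable in $\theta\in\mathcal{E}$, with $\|h_\theta-h_{\theta'}\|^2\le\epsilon_0$.
\end{itemize}
Let $\theta_0\in\mathcal{E}$ be a density point in the interior of the cube. In the rest of this subsection $A$, $\bar T$, $H_e$ and $h$ without the subscript $\theta$ refer to $\theta_0$. Put $h_\theta=h$ for $\theta\notin\mathcal{E}$.

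\paragraph{Step 2: a small random displacement.}
Choose $\theta$ uniformly in a box centered at $\theta_0$, so that the coefficient of the $m$-th bump in \eqref{random} changes by a uniform amount of absolute value at most $\epsilon af_0(m2^{-n})$. From now on $\E$ and $\PP$ refer to this choice, and $\epsilon\to0$. The box has a fixed shape, so $\PP(\theta\notin\mathcal{E})\to0$.

For $(u,e)\in\Omega$ let $d=H_{e,\theta}^{-1}(u)-H_e^{-1}(u)$. At most $7q$ bumps affect $H_e$ near a given point $y$. Where any of them does, $H'_{e,\theta}(y)$ is comparable to $af_0(ay)$. Hence $|d|\le c\epsilon$.

If $(u,e)\in W$, then $d$ has a density that is at most $c/\epsilon$, and at least $1/(c\epsilon)$ on $[-\epsilon/c,\epsilon/c]$. Indeed, let $y=H_e^{-1}(u)$ and choose $m$ with $|2^nay-m|\le1/2$. Near $y$, the $m$-th coordinate only adds a constant to $H_e$. Given the other coordinates, $d$ therefore has a density comparable to $1/\epsilon$ on an interval. That interval contains $[-\epsilon/c,\epsilon/c]$ when the other relevant coordinates use only a small fixed fraction of their ranges. This has probability at least $1/c$.

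Extend functions periodically on each sheet, and put
$$\omega(t)=\sup_{|v|\le t}\|h(\cdot+v)-h\|_1,\qquad\omega=\omega(\epsilon).$$
For $t>0$ the function $\omega(t)$ is positive and subadditive, and it tends to $0$ with $t$. For $0\le g\le1$ put
$$\Phi_t[g](x)=\frac1{2t}\int_{-t}^t|g(x+v)-h(x)|\,dv.$$
If $|v|\le t$ and $h(x)\ne h(x+v)$, the two averaging windows overlap on a length at least $t$, and so
\begin{equation}\label{overlap}
\Phi_t[g](x)+\Phi_t[g](x+v)\ge1/2.
\end{equation}
It follows that
\begin{equation}\label{Phi}
\omega(t)/16\le\|\Phi_t[g]\|^2\le\|\Phi_t[g]\|_1\le\|g-h\|_1+\omega(t).
\end{equation}

By \eqref{overlap}, $|(A_\theta-A)h|\le2(A_\theta+A)\Phi_{c\epsilon}[h]$. The left side takes only the values $0$ and $1$. By \eqref{riemann}, its squared norm is at most $c\omega$ on $\Omega$, and at most $c\eta\omega$ on $W^c$. For $\theta\in\mathcal{E}$, write
$$A_\theta(h_\theta-h)=(A_\theta h_\theta-Ah)-(A_\theta-A)h.$$
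The first bracket is fixed by $\bar P$. So \eqref{coercive} at $\theta$ gives $\|h_\theta-h\|^2\le8\|(A_\theta-A)h\|^2$. Consequently, for all $\theta$ in the box,
\begin{equation}\label{stable}
\|h_\theta-h\|_1=\|h_\theta-h\|^2\le c\omega,\qquad\|[W^c](A_\theta h_\theta-Ah)\|^2\le c\eta\omega.
\end{equation}

\paragraph{Step 3: averaging.}
Put
$$\bar h=\E h_\theta,\qquad g=\E(A_\theta h_\theta)-Ah,\qquad g_1=[W]\big(\E(A_\theta\bar h)-Ah\big).$$
The function $A_\theta h_\theta-Ah$ has norm at most $c\sqrt\omega$, and is fixed by $\bar P$ when $\theta\in\mathcal{E}$. Hence $\|g-\bar Pg\|=o(\sqrt\omega)$.

The operator $A_{j,\theta}$ depends only on the group $\theta_{(j)}$ of coordinates whose bumps meet $a[j-1,j+1]$. Groups whose indices differ by at least $3$ are disjoint. Put $v_j=\E(h_\theta-\bar h\,|\,\theta_{(j)})$. Bessel's inequality and \eqref{stable} give $\sum_j\E\|v_j\|^2\le3\E\|h_\theta-\bar h\|^2\le c\omega$. Since the $A_{j,\theta}$ have orthogonal ranges,
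$$\|\E A_\theta(h_\theta-\bar h)\|^2=\Big\|\E\sum_jA_{j,\theta}v_j\Big\|^2\le c_0a\sum_j\E\|v_j\|^2\le c\,c_0a\,\omega.$$
Together with \eqref{stable}, this bounds $g-g_1$ and yields
\begin{equation}\label{almost}
\|g_1-\bar Pg_1\|\le c\big(\sqrt\eta+\sqrt{c_0a}+o(1)\big)\sqrt\omega.
\end{equation}

Let $(u,e)\in W$ and $x=(H_e^{-1}(u)\bmod1,e)$. Since $h(x)\in\{0,1\}$ and $0\le\bar h\le1$, we have $|g_1(u,e)|=\E|\bar h(x+d)-h(x)|$. The bounds on the density of $d$ give
$$c^{-1}A\Phi_{\epsilon/c}[\bar h]\le|g_1|\le cA\Phi\quad\text{on }W,\qquad\text{where }\Phi=\Phi_{c\epsilon}[\bar h].$$
By \eqref{riemann}, \eqref{Phi}, \eqref{stable} and subadditivity, $\omega/c\le\|g_1\|^2\le c\omega$. Moreover $\Phi/\sqrt\omega$ has norm at most $c$ in $L^2$ and tends to $0$ in $L^1$. It is therefore weakly null, and
$$|\langle\bar Pg_1,g_1\rangle|\le c\langle\bar T\Phi,\Phi\rangle\le c(\gamma+o(1))\omega.$$
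Combining this with \eqref{almost}, we obtain
$$\omega/c\le\|g_1\|^2\le c\big(\gamma+\sqrt\eta+\sqrt{c_0a}+o(1)\big)\omega.$$
This is impossible if $\gamma$, $\eta$ and $c_0a$ are small in terms of the law of $Z$. So almost surely there is no invariant indicator, and Theorem \ref{phases} follows.

\subsection{Proof of Theorem \ref{main}}
We use a form of the discrete Hardy inequality.

\begin{lemma}\label{hardy}
Let $f$ be a regular density and $a>0$. There is a constant $c$ such that, for every $g\in L^2(f)$, some $a$-periodic function $h$ satisfies
$$\int|g-h|^2f\le c\int|g(x+a)-g(x)|^2\min\{f(x),f(x+a)\}\,dx.$$
\end{lemma}

\begin{proof}
We may assume that $f$ is log-concave and upper semicontinuous. For $x\in[0,a)$ put $f_j=f(x+ja)$ and $g_j=g(x+ja)$. Ignore the $x$ for which all $f_j$ vanish. Let $j_0$ be the first index that maximizes $f_j$, and set $h(x)=g_{j_0}$.

The sequence $f_j$ is nonincreasing for $j\ge j_0$, and $x+j_0a$ is within $a$ of the bounded set of modes of $f$. For $t>0$, the ratio $f(y+t)/f(y)$ is nonincreasing in $y$, and it tends to $0$ as $t\to\infty$. So there is $n$, independent of $x$, with $f_{j+n}\le f_j/2$ for $j\ge j_0$. Now
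$$\sqrt{f_j}\,|g_j-g_{j_0}|\le\sum_{j_0<i\le j}\sqrt{f_j/f_i}\ \sqrt{f_i}\,|g_i-g_{i-1}|,$$
where $f_j/f_i$ decays geometrically in $j-i$ and $f_i=\min(f_i,f_{i-1})$. Apply Young's convolution inequality, argue in the same way for $j<j_0$, and integrate over $x$.
\end{proof}

Normalize $Z$ as in \eqref{noise}. Let $F$ satisfy the conclusion of Theorem \ref{phases}, and put $f=F'$. Decreasing $a_0$, we may assume that the interior of the support of $f$ contains a closed interval of length $2a$.

Suppose that $\rho_2=1$. Then there are sequences of standardized functions of $S_0$ and of $S_2$ whose difference tends to $0$ in $L^2$. We omit the index of the sequence and write $\approx$ for this relation. The conditional expectations of the second variable given the initial segments of \eqref{chain} form a martingale. By the Markov property, they give
$$\tilde g(S_0)\approx g(X_0)\approx\tilde g_1(S_1)\approx g_1(X_1),$$
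with variances tending to $1$.

Restrict the first relation to the values $0$ and $1$ of the noise. We find that $g-\tilde g$ and $g-\tilde g(\cdot+a)$ tend to $0$ in $L^2(f)$. So the right side in Lemma \ref{hardy} tends to $0$, and $g(X_0)\approx h(X_0)$ with $h$ periodic. In the same way $g_1(X_1)\approx h_1(X_1)$ with $h_1$ periodic. Hence, for every $i$,
$$\int|\tilde g_1(x)-h_1(x-az_i)|^2f(x-az_i)\,dx\to0.$$
On some interval of length $a$, all these weights are bounded below. Thus $h_1(\cdot-az_i)-h_1\to0$ in $L^2$ of one period. Since $\sum_jf(\cdot+ja)$ is bounded, we conclude that $\tilde g_1(S_1)\approx h_1(S_1)$.

Therefore $\mathrm{corr}(h(X_0),h_1(S_1))\to1$. The pair $(F(X_0),G(S_1))$ has distribution $C$, so this contradicts Theorem \ref{phases}.

\subsection{About Corollaries \ref{consequences} and \ref{auto}}
Ibragimov (1975) proved the central limit theorem, with normalization $\sqrt n$ and a possibly degenerate limit, for centered square integrable strictly stationary sequences with $\sum_k\rho_{2^k}<\infty$. This gives the first part of Corollary \ref{consequences}. For the second part, apply Theorem \ref{main} to the copula of $(X,Y+Z')$, which does not depend on $F$.

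For Corollary \ref{auto}, let $C$ be the distribution of $(\vartheta(V),V)$ with $V$ uniform. In \eqref{chain} we then have $X_n=F^{-1}\circ\vartheta\circ G(S_{n+1})$. Read backwards, the sequence $(X_n)$ is the stated autoregression. By the Markov property, its coefficient $\rho_n$ is at most the coefficient $\rho_{n-1}$ of $(S_n)$. Its $n$-step transition laws have finite support, while $F$ is continuous, so $\beta_n=1$. The same argument applies to the reversed sequence $(S_n)$, and $\beta$ is symmetric in its two arguments.

\subsection{Proof of Theorem \ref{cramer}}
By \eqref{chain}, $\rho_1$ is at most the maximal correlation of $X$ and $X+Z$. Under the assumptions of the first part, suppose that this correlation is $1$. Take standardized $g_k(X)$ with $\E|g_k(X)-\tilde g_k(X+Z)|^2\to0$. Along a subsequence, $\E|g_k(X)-\tilde g_k(X+z)|^2\to0$ for almost every value $z$ of the noise. For any two such values and $t=z-z'$,
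$$\int|g_k(x+t)-g_k(x)|^2\min\{f(x),f(x+t)\}\,dx\to0.$$
Fix one such difference $a>0$. Lemma \ref{hardy} gives $a$-periodic functions $h_k$ with $g_k-h_k\to0$ in $L^2(f)$. Since $f$ is locally bounded below, $h_k$ is bounded in $L^2(0,a)$, and $h_k(\cdot+z-z')-h_k\to0$ there for almost every pair $(z,z')$. Dominated convergence and Parseval's formula give
$$\sum_{n\in\mathbb{Z}}|\hat h_k(n)|^2\big(1-|\E e^{2\pi inZ/a}|^2\big)\to0.$$
Under Cram\'er's condition, the last factor is bounded below for $n\ne0$. So the variance of $h_k(X)$ tends to $0$, a contradiction.

For the second part, let $t_k\to\infty$ with $|\E e^{it_kZ}|\to1$, and let $C$ be the copula of $(X,X+Z)$. In \eqref{chain}, $S_{n+1}-S_n$ is then the difference of two independent copies of $Z$. Hence $e^{it_k(S_n-S_0)}\to1$ in probability for each fixed $n$. Since $S_0$ has a density, $t_kS_0$ is asymptotically uniform modulo $2\pi$. The events $\{\cos t_kS_0>0\}$ and $\{\cos t_kS_n>0\}$, as well as their intersection, therefore have probabilities tending to $1/2$. This gives $\alpha_n=1/4$.

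\begin{thebibliography}{99}
\bibitem{An} D.W.K. Andrews (1984). Non-strong mixing autoregressive processes. \emph{J. Appl. Probab.} 21, 930--934.
\bibitem{Be} B.K. Beare (2010). Copulas and temporal dependence. \emph{Econometrica} 78, 395--410.
\bibitem{BL} Y. Bilu, N. Linial (2006). Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica} 26, 495--519.
\bibitem{BY} J. Bourgain, A. Yehudayoff (2013). Expansion in $SL_2(\mathbb{R})$ and monotone expanders. \emph{Geom. Funct. Anal.} 23, 1--41.
\bibitem{BIS} R. Boutonnet, A. Ioana, A. Salehi Golsefidy (2017). Local spectral gap in simple Lie groups and applications. \emph{Invent. Math.} 208, 715--802.
\bibitem{Br} R.C. Bradley (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surv.} 2, 107--144.
\bibitem{DNO} W.F. Darsow, B. Nguyen, E.T. Olsen (1992). Copulas and Markov processes. \emph{Illinois J. Math.} 36, 600--642.
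\bibitem{DD} J. DeWitt, D. Dolgopyat (2025). Conservative coexpanding on average diffeomorphisms. arXiv:2503.06855.
\bibitem{DDZ} J. DeWitt, D. Dolgopyat, Z. Zhang (2026). Ergodicity of (co)expanding on average random dynamical systems. arXiv:2605.21199.
\bibitem{HSY} B.R. Hunt, T. Sauer, J.A. Yorke (1992). Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bull. Amer. Math. Soc.} 27, 217--238.
\bibitem{Ib} I.A. Ibragimov (1975). A note on the central limit theorem for dependent random variables. \emph{Theory Probab. Appl.} 20, 135--141.
\bibitem{LS} R. Lata\l a, W. \'Swi\k{a}tkowski (2021). Norms of randomized circulant matrices. arXiv:2106.03139.
\bibitem{La} M. Longla, F. Djongreba Ndikwa, M. Muia Nthiani, P. Takam Soh (2021a). Perturbations of copulas and mixing properties. arXiv:2101.04573.
\bibitem{Lb} M. Longla, M. Muia Nthiani, F. Djongreba Ndikwa (2021b). Dependence and mixing for perturbations of copula-based Markov chains. arXiv:2106.05766.
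\bibitem{LP} M. Longla, M. Peligrad (2012). Some aspects of modeling dependence in copula-based Markov chains. \emph{J. Multivariate Anal.} 111, 234--240.
\bibitem{MSK} R. Mesiar, A. Sheikhi, M. Komorn\'ikov\'a (2019). Random noise and perturbation of copulas. \emph{Kybernetika} 55, 422--434.
\bibitem{Ru} M. Rudelson (1999). Random vectors in the isotropic position. \emph{J. Funct. Anal.} 164, 60--72.
\end{thebibliography}

\end{document}
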